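\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Ball}{\mathbb B}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bm x}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bt}{{\bm t}}
\newcommand{\bu}{{\bm u}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Minimax Median Gradient Estimation in Sparse Index Models under Outlier Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

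\begin{document}
\maketitle

\begin{abstract}
Gradients of the conditional median are a robust guide to the predictors that affect a response. Their known convergence rate in the sparse single index model, $(s\log p/n)^{2/(p+6)}$, was proved for clean data and tends to zero only if $p=o(\log n)$. We determine the minimax rate. When the link has three derivatives, $s\ge2$, and an adversary replaces a fraction $\tau$ of the sample, it is $\{s\log(e\max(n,p)/s)/n\}^{2/7}+\tau^{1/2}$. Matching bounds hold for every smoothness above one and every fixed number of indices. The design density is unknown and may be discontinuous, the link need not be monotone, and the errors need no moments. For a single index we also find the signal level at which the direction becomes estimable, and we give explicit conditions for active-set recovery.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a single index model, the conditional median of a response $Y$ given $\X\in\R^p$ has the form $m(\x)=g(\bbeta^\top\x)$, with $g$ and $\bbeta$ unknown. The gradient $\nabla m(\x)=g'(\bbeta^\top\x)\bbeta$ gives the local effect of each predictor, and where it is nonzero its support is the active set. Medians are attractive here because they remain meaningful when the errors are heavy-tailed.

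\citet{soale} built a variable selection method, smOPG, on this observation. They estimate $\nabla m$ by $\ell_1$-penalized local median regression with a $p$-dimensional kernel of bandwidth $h$. For an $s$-sparse index and a link with three bounded derivatives, their Theorem~2 bounds the error at an interior point by
\begin{equation}\label{eq:old}
O_p\Big\{h^2+\Big(\frac{s\log p}{nh^{p+2}}\Big)^{1/2}\Big\},
\end{equation}
which is at best of order $(s\log p/n)^{2/(p+6)}$. The theorem concerns uncontaminated samples. Their support recovery result takes the accuracy of an estimated singular vector as a hypothesis. The ambient dimension also enters the exponent for the penalized nearest neighbor gradients of \citet{ausset}.

Other work removes $p$ from the exponent for related targets. In fixed dimension, an identifiable index can be estimated at the root-$n$ rate \citep{hjs,kongxia}. The regression function can be estimated in $L_2$ at a rate whose exponent is free of $p$ \citep{gaiffas,alquier,baraud}. For pointwise and uniform losses, \citet{gl08,gl09} treat index models in Gaussian white noise. The closest regression result is that of \citet{ls}. They prove the pointwise lower bound $(\log n/n)^{\alpha/(2\alpha+1)}$ for links of smoothness $\alpha$ and every fixed $p\ge2$, and they attain it for $p=2$. Their Remark~2 explains the obstacle to extending their construction to $p>2$. \citet{serd} studies pointwise lower bounds for several indices. \citet{macai} obtain uniform bounds for growing $p\ll n$, assuming sub-Gaussian errors and a nondegenerate monotone response. Their Remark~1 asks whether monotonicity can be dropped when $\alpha<1$.

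Contamination has mostly been studied separately. \citet{gao} gives minimax rates for sparse linear regression, and \citet{das} give fast algorithms for recovering the index under a Gaussian design. For Lipschitz regression with a fraction $\tau$ of corrupted responses, \citet{zhao} obtain a uniform error that contains the term $\tau^{1/(p+1)}$. These results do not say how well a gradient can be estimated when the index is sparse, the link and design are unknown, and the sample contains outliers.

We answer this question. Put $D=s\log\{e(n\vee p)/s\}$, and let an adversary replace $\tau n$ of the pairs $(\X,Y)$. We construct an estimator for which \eqref{eq:old} improves to
\begin{equation}\label{eq:new}
O_p\Big\{h^2+\Big(\frac{D}{nh^{3}}\Big)^{1/2}+\frac{\tau}{h^2}\Big\},
\end{equation}
uniformly over a region of target points. With $k$ indices and smoothness $\alpha>1$, the optimized bound is
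\begin{equation}\label{eq:rate}
(D/n)^{\frac{\alpha-1}{2\alpha+k}}+\tau^{\frac{\alpha-1}{\alpha+k}}.
\end{equation}
For $s>k$ we show that no estimator does better, even at one point and with a known design. The same procedure estimates $m$ itself for every $\alpha>0$, and attains the rate of \citet{ls} in every fixed dimension. For $k=1$, \eqref{eq:rate} is also the critical slope of the link: below it the direction cannot be estimated, and above it a second stage recovers the direction at an explicit rate. Our estimator is different from smOPG, and its cost is polynomial in $(n,p)$ only for bounded $s$.

Section~\ref{sec:case} motivates the method, and Section~\ref{sec:model} sets out the model. The estimators are defined in Section~\ref{sec:sample} and their properties are stated in Section~\ref{sec:theory}. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

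We write $\|\cdot\|$ for the Euclidean norm, $\Ball(r)$ for the closed ball of radius $r$ about the origin, and $\Pi_V$ for the orthogonal projection onto $V$. The polynomials of degree at most $q$ on $\R^k$ form the space $\mathcal P_q$. Directions are compared by $\dist(a,b)=\|a-b\|\wedge\|a+b\|$.

\section{The Case for Index-Based Localization}\label{sec:case}

This section is informal. A ball of radius $h$ in $\R^p$ holds about $nh^p$ observations. The slab $\{\x:|\bbeta^\top\x-t|\le h\}$ holds about $nh$, and $m$ varies no more on the slab than on the ball. \citet{soale} prefer the ball because a slab contains points that are remote in other directions, and these have high leverage in a regression on $\X$. If the only regressor is the index, however, leverage is bounded within each slab. The real difficulty is to choose the direction.

A good global fit is not enough. A bump in $g$ of width $h$ and height $h^\alpha$ changes the gradient by about $h^{\alpha-1}$. Its squared $L_2$ norm is of order $h^{2\alpha+1}$, which is below the accuracy $h^{2\alpha}$ that $L_2$ theory provides. It is also not enough to check a candidate direction on its own slabs. If the candidate is far from $\bbeta$, each of its slabs meets the bump in a set of probability only about $h^2$.

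We therefore require the residual signs of a candidate fit to be balanced on slabs of all sparse orientations. The main step of the analysis shows that two index functions which differ appreciably at one point produce an imbalance on a set of probability of order $h$, whatever the angle between their directions. Judging a fit by its residual signs is the idea behind regression depth \citep{rh,gao} and the sign tests of \citet{dj}.

\section{Sparse index models under contamination}\label{sec:model}

Translate the predictors so that the target point is the origin. Let $k\le s\le n\wedge p$, and suppose that
\begin{equation}\label{eq:model}
Y=m(\X)+\epsilon,\qquad m(\x)=g(\Gamma^\top\x),
\end{equation}
where $\Gamma\in\R^{p\times k}$ has orthonormal columns and at most $s$ nonzero rows. For $k=1$ we write $\Gamma=\bbeta$ and $\mathcal A=\{j:\beta_j\ne0\}$. A \emph{clean sample} consists of $n$ independent draws from the law $P$ of $(\X,Y)$. An adversary, who sees this sample and may randomize, replaces at most $\tau n$ of its pairs by arbitrary ones. We observe the result $(\x_i,y_i)_{i\le n}$ and denote its empirical measure by $\Pn$.

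Fix $\alpha,L,R>0$ and $0<\kappa\le1/3$, and let $q=\lceil\alpha\rceil-1$. A subspace of $\R^p$ is called \emph{sparse} if it lies in the span of at most $2s$ coordinate vectors.

\begin{assumption}\label{a:err}
For all $\x$ and $y>0$, the conditional distribution function $F(\cdot\mid\x)$ of $\epsilon$ is such that $F(y\mid\x)-\frac12$ and $\frac12-F(-y\mid\x)$ both lie in $[\kappa(y\wedge1),\,y/\kappa]$.
\end{assumption}

\begin{assumption}\label{a:link}
For all $t,t'\in\R^k$, $|g(t)-g(t')|\le L\|t-t'\|^{\alpha\wedge1}$. The partial derivatives of $g$ of order $q$ exist and are H\"older continuous with exponent $\alpha-q$ and constant $L$.
\end{assumption}

\begin{assumption}\label{a:design}
For every sparse $V$ with $1\le\dim V\le2k$, the vector $\Pi_V\X$ has a density on $V$ that is at most $1/\kappa$ everywhere and at least $\kappa$ on $V\cap\Ball(4R)$. Also, $\E|X_j|\le1/\kappa$ for all $j$.
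\end{assumption}

\noindent The errors may thus be asymmetric, heteroscedastic and without moments. The link may be constant, so that $\Gamma$ need not be identifiable.

The conditions of \citet{soale} imply Assumption~\ref{a:err}, and they imply Assumption~\ref{a:link} with $\alpha=3$ once $g$ is extended from the compact range of the index. Their proof also uses a design density that is bounded, and bounded away from zero near the target. For fixed $p$ this gives Assumption~\ref{a:design} with a small $R$.

Assumption~\ref{a:design} involves only low-dimensional marginals, so it can hold with constants free of $p$. This is the case, for any $R$, for centered Gaussian designs and $t$ designs with more than one degree of freedom, provided the scatter eigenvalues are bounded above and below. For small $R$ it is the case for all isotropic log-concave designs \citep[Theorem~5.14]{lv}.

From now on, $c$ and $C$ are positive constants that depend only on $(k,\alpha,L,R,\kappa)$ and may change from line to line.

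\section{Sample-level estimation}\label{sec:sample}

For each set of $s$ rows, take a maximal $n^{-3}$-separated set, in Frobenius norm, of $p\times k$ matrices with orthonormal columns supported on those rows. Let $\mathcal N$ be the union of these sets. Partition $\R^k$ into a grid of half-open cubes of side $h$. The cubes that meet $\Ball(3R)$ are called \emph{cells}, and we write $I\sim I'$ if the closures of two cells intersect.

For each $B\in\mathcal N$ and each cell $I$, fit a polynomial by median regression, as in \citet{chaudhuri}:
\begin{equation}\label{eq:lad}
\hat Q_{B,I}\in\argmin_{Q\in\mathcal P_q}\sum_{i:\,B^\top\x_i\in I}|y_i-Q(B^\top\x_i)|.
\end{equation}
On $I$, set $\hat g_B=\hat Q_{B,I}$ and $\nabla\hat g_B=\nabla\hat Q_{B,I}$.

Let $\mathcal H_B$ consist of the sets $A\subset\R^p$ with two properties. First, $A$ is an intersection of at most $4k$ closed half-spaces whose normals have at most $2s$ nonzero entries. Second, every observed $\x_i\in A$ has $\|B^\top\x_i\|\le3R$. With $\psi(y)=\frac12-\I(y\le0)$, define
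\begin{equation}\label{eq:crit}
\mathcal C(B)=\max_{A\in\mathcal H_B}
\frac{\big|\Pn[\I_A\,\psi\{y-\hat g_B(B^\top\x)\}]\big|}{\Pn A+h^k}
+\max_{I\sim I'}\Big\{h^{-k}\int_I(\hat Q_{B,I}-\hat Q_{B,I'})^2\Big\}^{1/2}.
\end{equation}
The first term measures the imbalance of the residual signs, and the second the disagreement between neighboring fits. The estimators are
\[
\hat\Gamma\in\argmin_{B\in\mathcal N}\mathcal C(B),\qquad
\hat m(\x)=\hat g_{\hat\Gamma}(\hat\Gamma^\top\x),\qquad
\hat\bb(\x)=\hat\Gamma\,\nabla\hat g_{\hat\Gamma}(\hat\Gamma^\top\x).
\]
The optimal bandwidth will turn out to be
\begin{equation}\label{eq:hstar}
h_*=(D/n)^{1/(2\alpha+k)}+\tau^{1/(\alpha+k)}.
\end{equation}

\subsection{Refining a single direction}\label{sec:refine}

Let $k=1$, $\alpha>1$ and $d=s\log(ep/s)$. Compute $\hat\bbeta=\hat\Gamma$ and $\hat g=\hat g_{\hat\Gamma}$ with $h=h_*$. The second stage reuses the same data and works where the link is steep.

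Choose $\hat t\in[-R,R]$ with $|\hat g'(\hat t)|\ge0.9\sup_{|t|\le R}|\hat g'(t)|$, and let $\hat\mu$ be the largest integer power of $2$ not exceeding $|\hat g'(\hat t)|$. For a small constant $c_1$, divide $[-R,R]$ into $\lceil c_1^{-1}\hat\mu^{-1/(\alpha-1)}\rceil$ equal intervals. Let $J$ be one that contains $\hat t$, and let $|J|$ be its length. Divide $J$ into $H=\lceil(n|J|)^{1/2}\rceil$ equal \emph{slices}.

Given a unit vector $b$, group the observations with $b^\top\x_i\in J$ by slice. If $y_i$ has rank $r_i$ among the $N'$ responses in its slice, with ties broken by $i$, put $\sigma_i=\sign(2r_i-N'-1)$. Define
\[
S(b,v)=\sum_{i:\,b^\top\x_i\in J}\sigma_i\,\chi(v^\top\x_i),\qquad \chi(w)=(-1)\vee(w\wedge1).
\]
This is a stratified form of the median test of \citet{bm}. It tests whether the median still varies along $v$ once $b^\top\X$ is held fixed.

We combine these tests over a net, in the manner of \citet{birge}. Let $\delta=\hat\mu^{-1}\{d/(n|J|)\}^{1/2}$. Form $\mathcal G$ by taking a maximal $\delta$-separated set of unit vectors on each set of $s$ coordinates. Form $\mathcal V$ by taking a maximal $c_1$-separated set of unit vectors on each set of $2s\wedge p$ coordinates. For a threshold $\xi>0$, put
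\[
\tilde\bbeta\in\argmin_{b\in\mathcal G,\ \|b-\hat\bbeta\|\le|J|}\ \max_{v\in\mathcal V}|S(b,v)|,
\qquad \widehat{\mathcal A}=\{j:|\tilde\beta_j|>\xi\}.
\]
If $\hat g'(\hat t)=0$ or there is no candidate $b$, take $\tilde\bbeta=\hat\bbeta$.

\subsection{Implementation issues}

The first stage needs only $k$, $s$, $q$, $R$ and $h$. It estimates neither the design density nor the error density. Each problem \eqref{eq:lad} is a linear program, and a set $A$ enters \eqref{eq:crit} only through the observations it contains. For fixed $k$ and $q$, both stages can be carried out by enumerating $(np)^{O(s)}$ cases. They are intended to establish the attainable accuracy, and we report no numerical study.

\section{Theoretical properties}\label{sec:theory}

The results on the gradient use only Assumptions~\ref{a:err}--\ref{a:design}. Those on the direction use two further conditions.
\begin{itemize}
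\item[(C1)] Given $\X=\x$, the error has a density $f(\cdot\mid\x)$ with Lipschitz constant at most $1/\kappa$.
\item[(C2)] For unit vectors $b,v$ in a common sparse subspace, $\E(|v^\top\X|^{\alpha+1}\mid b^\top\X=t)\le1/\kappa$ for almost every $t\in[-R,R]$.
\end{itemize}
Neither condition requires continuity in $\x$. Cauchy errors satisfy (C1). Condition (C2) holds for the Gaussian designs above and, when $p$ is fixed, for every bounded design.

\subsection{Rate of convergence of the median gradient}

Let $\hat V$ be the span of the columns of $\Gamma$ and $\hat\Gamma$, and let $\hat{\mathcal X}=\{\x:\|\Pi_{\hat V}\x\|\le R\}$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a:err}--\ref{a:design} hold and
\[
\eta:=h^\alpha+\Big(\frac{D}{nh^k}\Big)^{1/2}+\frac{\tau}{h^k}\le c.
\]
With probability at least $1-e^{-D}$, for every action of the adversary, $\sup_{\x\in\hat{\mathcal X}}|\hat m(\x)-m(\x)|\le C\eta$. If $\alpha>1$, then on the same event
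\begin{equation}\label{eq:main}
\sup_{\x\in\hat{\mathcal X}}\|\hat\bb(\x)-\nabla m(\x)\|
\le C\Big\{h^{\alpha-1}+\Big(\frac{D}{nh^{k+2}}\Big)^{1/2}+\frac{\tau}{h^{k+1}}\Big\}.
\end{equation}
\end{theorem}

\noindent Here $e^{-D}\le1/n$. The set $\hat{\mathcal X}$ always contains $\Ball(R)$, and it constrains at most $2k$ directions. If the eigenvalues of $\E\X\X^\top$ are at most $\Lambda_0$, a new draw of $\X$ falls in $\hat{\mathcal X}$ with probability at least $1-2k\Lambda_0/R^2$, however large $p$ is.

For $h=h_*$ we have $\eta\le3h_*^\alpha$. The right side of \eqref{eq:main} is then of order
\[
\rho_n:=h_*^{\alpha-1},
\]
which is the rate \eqref{eq:rate}. For $k=1$ and $\alpha=3$, \eqref{eq:main} is \eqref{eq:new} and $\rho_n\asymp(D/n)^{2/7}+\tau^{1/2}$. On clean data this beats \eqref{eq:old} by a power of $n$ for every fixed $p\ge2$. It tends to zero whenever $D=o(n)$ and $\tau\to0$. The exponent $2/(p+6)$ reappears if one takes $k=p$, that is, if the index structure is ignored.

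For fixed $p$, $k=1$ and $\tau=0$, the bound on $\hat m$ is of order $(\log n/n)^{\alpha/(2\alpha+1)}$ for every $\alpha>0$. This gives the rate of \citet{ls} beyond $p=2$, for known smoothness. It also answers the question of \citet{macai} affirmatively on interior regions covered by Assumption~\ref{a:design}.

\begin{theorem}\label{thm:lower}
Let $\alpha>1$, $s\ge k+1$ and $h_*\le c$. Fix any design satisfying Assumption~\ref{a:design}, and let $\epsilon\sim N(0,1)$ be independent of $\X$. For every estimator $\check\bb$ there are a model \eqref{eq:model} satisfying Assumption~\ref{a:link} and an adversary such that
\[
\Pr\{\|\check\bb-\nabla m(\bm0)\|\ge c\rho_n\}\ge1/8.
\]
\end{theorem}

\noindent Thus $\rho_n$ is the minimax rate jointly in $(n,p,s,\tau)$, logarithms included. In $L_2$ bounds, an unknown index adds a parametric term to the nonparametric rate. For the gradient at a point, it instead divides the sample size by $D$. That an unknown direction costs a factor $\log n$ in fixed dimension was shown for function values by \citet{ls}.

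\begin{remark}
The fraction $\tau$ need not be known, because the event in Theorem~\ref{thm:upper} does not depend on $h$ and the rule of \citet{lepski} applies. Let $C$ be the constant in \eqref{eq:main}, and consider the dyadic bandwidths between $1/n$ and a small constant. Select the smallest $h$ such that $\|\hat\bb_h(\bm0)-\hat\bb_{h'}(\bm0)\|\le6Ch'^{\alpha-1}$ for all $h'\ge h$. The dyadic $\bar h\in[h_*,2h_*)$ has this property, so the selected estimator has error at most $9C\bar h^{\alpha-1}$.
\end{remark}

\subsection{Direction and support recovery}

Let $k=1$ and $\alpha>1$. We measure the signal by the largest slope of the link on $[-R,R]$.

\begin{theorem}\label{thm:dir}
Suppose Assumptions~\ref{a:err}--\ref{a:design} and \textup{(C1)--(C2)} hold, and let $\mu=\sup_{|t|\le R}|g'(t)|$. There are constants $c_1$ and $K$, depending only on $(\alpha,L,R,\kappa)$, with the following property. If $h_*\le c$, $\mu\ge K\rho_n$ and $u\ge1$, then with probability at least $1-e^{-D}-e^{-u}$,
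\[
\dist(\tilde\bbeta,\bbeta)\le r_n:=C\mu^{-\frac{2\alpha-1}{2\alpha-2}}
\Big\{\frac{d+\log(e+1/\mu)+u}{n}\Big\}^{1/2}+C\mu^{-\frac{\alpha}{\alpha-1}}\tau.
\]
If also $\min_{j\in\mathcal A}|\beta_j|\ge2\xi$, then on the same event $|\widehat{\mathcal A}\triangle\mathcal A|\le r_n^2/\xi^2$. In particular, $\widehat{\mathcal A}=\mathcal A$ when $\xi>r_n$.
\end{theorem}

\begin{proposition}\label{prop:dir}
In the setting of Theorem~\ref{thm:lower}, let $k=1$ and assume \textup{(C2)}. Consider the models with $\sup_{|t|\le R}|g'(t)|\ge\mu$, and put
\[
\theta_n=\mu^{-\frac{2\alpha-1}{2\alpha-2}}(d/n)^{1/2}+\mu^{-\frac{\alpha}{\alpha-1}}\tau.
\]
For any estimators $\check\bbeta$ and $\check{\mathcal A}$, each of the following conclusions holds with probability at least $1/8$ under some such model and some adversary.
\begin{itemize}
\item[(a)] If $\mu\le c\rho_n$, then $\dist(\check\bbeta,\bbeta)\ge1/8$.
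\item[(b)] If $\rho_n\le\mu\le c$, then $\dist(\check\bbeta,\bbeta)\ge c\theta_n$.
\item[(c)] If $\rho_n\le\mu\le c$ and $p\ge4s$, then $|\check{\mathcal A}\triangle\mathcal A|\ge(s-1)/4$. The model can be chosen with $\min_{j\in\mathcal A}|\beta_j|\ge c\theta_n/\sqrt s$.
\end{itemize}
\end{proposition}

The bounds $r_n$ and $\theta_n$ have the same order when $u+\log(1/\mu)=O(d)$. For fixed $u$, this covers fixed $\mu$ and all $\mu\ge p^{-C}$. For fixed $\mu$ the optimal rate is $\{s\log(ep/s)/n\}^{1/2}+\tau$, as in sparse linear regression \citep{gao}. The transition at $\mu\asymp\rho_n$ is abrupt. The error is bounded away from zero at $\mu=c\rho_n$, whereas it is $O(h_*)$ at $\mu=K\rho_n$.

\begin{remark}
When $r_n\asymp\theta_n$, coefficients of size $A\theta_n/\sqrt s$ allow selection with $O(s/A^2)$ errors. By part (c), $\theta_n/\sqrt s$ is therefore the critical size for recovering all but a small fraction of the active set. For exact recovery, our sufficient condition is shown to be optimal only for bounded $s$.
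\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have found the minimax rate for the median gradient in sparse index models with contaminated data. Its exponents depend on the number of indices and the smoothness of the link, and the number of predictors enters only through a logarithm. For a single index, the same rate is the weakest slope at which the direction can be recovered.

Three questions remain. We do not know for which designs the rate can be attained in time polynomial in $s$. The threshold for exact support recovery is not determined here when $s$ grows. Finally, Theorem~\ref{thm:lower} uses links with small slope, so it does not give the best gradient rate among links whose slope is of constant order.

\appendix
\section*{Appendix of Proofs}

We regard $\epsilon=y-m(\x)$ as a function of $(\x,y)$, so that it is also defined at replaced observations. The function $\psi$ is nondecreasing. By Assumption~\ref{a:err}, $|\E\{\psi(\epsilon+a)\mid\X\}|\le|a|/\kappa$. Moreover, for $a,a'\ge0$, which may depend on $\X$,
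\begin{equation}\label{eq:score}
\pm\E[\psi\{\epsilon\pm(a-a')\}\mid\X]\ge\kappa(a\wedge1)-a'/\kappa.
\end{equation}
To see this, treat the cases $a\ge a'$ and $a<a'$ separately. We often use, after rescaling, that all norms on a space of polynomials of fixed degree in a fixed number of variables are equivalent.

\subsection*{Upper bound for the gradient}

Choose $B_0\in\mathcal N$ within Frobenius distance $n^{-3}$ of $\Gamma$ and supported on the same set of $s$ rows. Let $E_0=\{\|(B_0-\Gamma)^\top\x\|>1/n\}$. Markov's inequality gives $PE_0\le n\sqrt s\,n^{-3}/\kappa\le1/(\kappa n)$. If $\eta\le1$, then $1/n\le D/n\le\eta^2h^k$, so $1/n\le\eta\wedge h$. Hence
\begin{equation}\label{eq:grid}
|m(\x)-g(B_0^\top\x)|\le Ln^{-(\alpha\wedge1)}\le L\eta\qquad\text{outside }E_0.
\end{equation}

Call a set \emph{basic} if it is defined by $a_1y+a_2\epsilon+Q(B^\top\x)\ge0$, or by the corresponding strict inequality. Here $a_1,a_2\in\R$, $Q\in\mathcal P_{q+1}$, and $B\in\R^{p\times k}$ has at most $2s$ nonzero rows. Let $\mathcal E$ consist of $E_0$ and all intersections of at most $4k+1$ basic sets.

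\begin{lemma}\label{lem:vc}
There is an event of probability at least $1-e^{-D}$, determined by the clean sample, on which
\[
|\Pn E-PE|\le C\eta(PE+h^k)
\]
for all $E\in\mathcal E$, all $h$ with $\eta\le1$, and all actions of the adversary.
\end{lemma}

\begin{proof}
Warren's bound states that $N\ge\nu$ polynomials of degree at most $j$ in $\nu$ variables have at most $(8ejN/\nu)^\nu$ sign vectors in $\{-1,0,1\}^N$ \citep[Corollary~2.1]{gj}. For a fixed row support, the expression defining a basic set is a polynomial of degree at most $q+2$ in $\nu\asymp s$ parameters. There are at most $(ep/s)^{2s}$ supports of size $2s\wedge p$. Taking $N=2n\vee\nu$, we see that $\mathcal E$ has at most $\mathcal S=e^{CD}$ traces on any $2n$ points.

Let $\Pn^0$ be the clean empirical measure and $\gamma=\{\log\mathcal S+\log(4/a)\}/n$. By the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{bbl}, each of the bounds
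\[
PE-\Pn^0E\le2(\gamma PE)^{1/2},\qquad \Pn^0E-PE\le2(\gamma\Pn^0E)^{1/2}
\]
holds for all $E\in\mathcal E$ with probability at least $1-a$. Take $a=e^{-D}/2$. Since $|\Pn E-\Pn^0E|\le\tau$,
\[
|\Pn E-PE|\le C\{(PE\cdot D/n)^{1/2}+D/n\}+\tau.
\]
Now use $D/n\le\eta^2h^k$ and $\tau\le\eta h^k$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:upper}, we work on this event and assume that $\eta$, and hence $h$, is small. Then every cell lies in $\Ball(4R)$, $\Pn E_0\le C\eta h^k$, and $\Pn E+h^k\asymp PE+h^k$ for $E\in\mathcal E$. If $A$ is an intersection of at most $4k$ basic sets, and $U=\epsilon+a$ or $U=y-Q(B^\top\x)$, then
\begin{equation}\label{eq:dev}
|(\Pn-P)[\I_A\psi(U)]|\le C\eta(PA+h^k).
\end{equation}

\begin{lemma}\label{lem:truth}
$\mathcal C(B_0)\le C\eta$.
\end{lemma}

\begin{proof}
Put $T=B_0^\top\x$. Fix a cell $I$, and let $Q_I\in\mathcal P_q$ be the Taylor polynomial of $g$ at its center. By Assumption~\ref{a:link} and \eqref{eq:grid}, $|y-Q_I(T)-\epsilon|\le C_1\eta$ on $\{T\in I\}\setminus E_0$.

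Let $Q\in\mathcal P_q$ have $\sup_I|Q|=1$, let $0<\omega\le1$, and put $U=y-Q_I(T)-\omega Q(T)$. For $0<z<1$, define $A_z^\pm=\{T\in I,\ \pm Q(T)>z\}$. These sets have probability at most $h^k/\kappa$. Outside $E_0$, we have $U\le\epsilon-\omega z+C_1\eta$ on $A_z^+$ and $U\ge\epsilon+\omega z-C_1\eta$ on $A_z^-$. By \eqref{eq:score} and \eqref{eq:dev},
\[
\mp\Pn[\I_{A_z^\pm}\psi(U)]\ge\kappa\omega z\,PA_z^\pm-C\eta h^k.
\]
Adding the two inequalities and integrating over $z$ gives
\[
-\Pn[\I(T\in I)Q(T)\psi(U)]\ge\tfrac12\kappa\omega P[\I(T\in I)Q(T)^2]-C\eta h^k\ge(c\omega-C\eta)h^k.
\]
This is positive when $\omega$ is a large constant times $\eta$. Twice the left side is a subgradient, at $\lambda=\omega$, of the convex function $\lambda\mapsto\Pn[\I(T\in I)|y-Q_I(T)-\lambda Q(T)|]$. Since $Q$ was arbitrary, every minimizer in \eqref{eq:lad} satisfies $\sup_I|\hat Q_{B_0,I}-Q_I|\le C\eta$.

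It follows that $\hat Q_{B_0,I}$ is within $C\eta$ of $g$ on $I$ and on every neighboring cell. This bounds the second term of \eqref{eq:crit}. For $A\in\mathcal H_{B_0}$, each observation in $A\setminus E_0$ has $|y-\hat g_{B_0}(T)-\epsilon|\le C\eta$. The numerator in the first term is therefore at most
\[
\max_\pm|\Pn[\I_A\psi(\epsilon\pm C\eta)]|+\Pn E_0\le C\eta(PA+h^k)\le C\eta(\Pn A+h^k).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
Let $B\in\mathcal N$ satisfy $\mathcal C(B)\le\mathcal C(B_0)$, and let $V$ be the span of the columns of $B$ and $\Gamma$. Then $|\hat g_B(B^\top\x)-m(\x)|\le C\eta$ whenever $\|\Pi_V\x\|\le2R$.
\end{lemma}

\begin{proof}
Write $G(\x)=\hat g_B(B^\top\x)$ and $\Delta=G-m$. Both depend only on $\Pi_V\x$. We identify a subset of $V$ with its preimage under $\Pi_V$.

A segment of length at most $2\sqrt k\,h$ in $\Ball(3R)$ passes through a bounded number of cells, and consecutive ones are neighbors. The second term of \eqref{eq:crit} and Lemma~\ref{lem:truth} therefore give
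\begin{equation}\label{eq:patch}
|\hat g_B(t')-\hat Q_{B,I}(t')|\le C\eta\quad\text{if }t,t'\in\Ball(3R),\ t\in I,\ \|t-t'\|\le2\sqrt k\,h.
\end{equation}

\emph{Step 1: coordinates.} Fix $\x_*\in V\cap\Ball(2R)$. The principal angle decomposition provides orthonormal bases $(b_j)$ and $(\gamma_j)$ of the column spaces of $B$ and $\Gamma$ with
\[
\gamma_j=b_j\cos\vartheta_j+v_j\sin\vartheta_j,\qquad0\le\vartheta_j\le\pi/2.
\]
The $b_j$, together with the $v_j$ for which $\vartheta_j>0$, form an orthonormal basis of $V$. Let $t_j$, $u_j$ and $w_j$ be the inner products of $\x-\x_*$ with $b_j$, $\gamma_j$ and $v_j$. Put $r=R/\sqrt{5k}$, so that $h\le r$. Call $j$ \emph{wide} if $r\sin\vartheta_j\ge h$, and \emph{narrow} otherwise.

We use three blocks of affine coordinates on $V$.
\begin{itemize}
\item The block $\zeta$ consists of $t_j/h$ and $w_j/r$ for narrow $j$, with $w_j$ omitted if $\vartheta_j=0$. Let $\Omega_0$ be the box on which each of these lies in $[-1,1]$.
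\item The block $\bt$ consists of $t_j/h$ for wide $j$. Let $\Omega_1$ be the box $|t_j|\le r\sin\vartheta_j$.
\item The block $\bu$ consists of $u_j/h$ for wide $j$. Let $\Omega_2$ be the box $|u_j|\le r\sin\vartheta_j$.
\end{itemize}
An empty block is treated as a single point. In these coordinates, every side of $\Omega=\Omega_0\times\Omega_1\times\Omega_2$ has length at least $2$. On $\Omega$ we have $|t_j|\le r$ and $|w_j|\le2r$, so $\|\x-\x_*\|\le R$ and $\Omega\subset\Ball(3R)$. The function $G$ depends only on $(\zeta,\bt)$, and $m$ only on $(\zeta,\bu)$.

Let $\omega=\sup_\Omega|\Delta|$. It suffices to show that $\omega\le C\eta$. On a coordinate cube of side $1$ in $\Omega$, both $B^\top\x$ and $\Gamma^\top\x$ vary by at most $2\sqrt k\,h$. By \eqref{eq:patch} and Taylor's theorem, $\Delta$ is within $C\eta$ of a polynomial of degree $q$ on such a cube. That polynomial has Lipschitz constant at most $C(\omega+\eta)$ there. Hence $\Delta$ varies by at most $C_2(\iota\omega+\eta)$ on any cube of side $\iota\le1$ in $\Omega$, where $C_2\ge1$.

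Let $\lambda\le1/30$ be a constant to be chosen, and put $\iota=\lambda/(2C_2)$. We may assume that $\omega\ge\eta/\iota$. Then
\begin{equation}\label{eq:mod}
\Delta\text{ varies by at most }\lambda\omega\text{ on each cube of side }\iota\text{ in }\Omega.
\end{equation}

\emph{Step 2: test sets.} Let $U_l\subset\Omega_l$ be closed cubes of side $\iota$, and let $A$ be either $U_0\times\Omega_1\times U_2$ or $U_0\times U_1\times\Omega_2$. Then $A\in\mathcal H_B$. Its volume in $V$ is a product over $j$. A narrow $j$ contributes $\iota^2hr$, or $\iota h$ if $\vartheta_j=0$. A wide $j$ contributes $\iota h\cdot2r\sin\vartheta_j/\sin\vartheta_j=2\iota hr$. Thus $PA\ge ch^k$ for all values of the angles. Since $\mathcal C(B)\le C\eta$,
\begin{equation}\label{eq:balanced}
|\Pn[\I_A\psi(y-G)]|\le C\eta\,PA.
\end{equation}
We shall find such a set $A$ with
\begin{equation}\label{eq:unbalanced}
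|\Pn[\I_A\psi(y-G)]|\ge\{c(\omega\wedge1)-C\eta\}PA.
\end{equation}
For small $\eta$, these two bounds imply $\omega\le C\eta$.

Note that $y-G=\epsilon-\Delta$. If $\Delta\ge c\omega$ throughout $A$, or $\Delta\le-c\omega$ throughout $A$, then \eqref{eq:unbalanced} follows from the monotonicity of $\psi$, \eqref{eq:score} and \eqref{eq:dev}.

\emph{Step 3: finding an imbalance.} Choose a point of $\Omega$ at which $|\Delta|\ge\omega/2$. Let $\zeta^*$ be its first block, and take $U_0\ni\zeta^*$. Put $G_*(\bt)=G(\zeta^*,\bt)$ and $m_*(\bu)=m(\zeta^*,\bu)$. Denote their suprema by $G^+,m^+$ and their infima by $G^-,m^-$. Then
\begin{equation}\label{eq:range}
(G^+-m^-)\vee(m^+-G^-)\ge\omega/2.
\end{equation}

Suppose that $m^+>G^++3\lambda\omega$. Let $U_2$ contain a maximizer of $m_*$. By \eqref{eq:mod}, $\Delta\le-2\lambda\omega$ on $U_0\times\Omega_1\times U_2$, and \eqref{eq:unbalanced} holds. The case $m^-<G^--3\lambda\omega$ is symmetric.

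In the remaining case, $G^+\ge m^+-3\lambda\omega$ and $G^-\le m^-+3\lambda\omega$. Then \eqref{eq:range} gives $G^+-G^-\ge2\omega/5$. Let $m^\circ$ be a median of $m_*$ under the uniform law on $\Omega_2$. One of $G^+-m^\circ$ and $m^\circ-G^-$ is at least $\omega/5$. We treat the first possibility, the second being symmetric.

Let $U_1$ contain a point at which $G_*\ge G^+-\lambda\omega$. Put $A=U_0\times U_1\times\Omega_2$ and $A'=A\cap\{m_*(\bu)\le m^\circ\}$. Assumption~\ref{a:design} gives $PA'\ge\kappa^2PA/2$. By \eqref{eq:mod},
\begin{equation}\label{eq:mostly}
\Delta\ge G^+-m_*(\bu)-2\lambda\omega\ge\tfrac15\omega\,\I_{A'}-5\lambda\omega\qquad\text{on }A.
\end{equation}
The oscillation of $m_*$ is at most $L_0=L(2R)^{\alpha\wedge1}$. If $\omega>15L_0$, the first inequality in \eqref{eq:mostly} gives $\Delta\ge\omega/15$ on $A$, and we are done.

Suppose that $\omega\le15L_0$. On $A$, the vector $B^\top\x$ varies by at most $\sqrt k\,h$. By \eqref{eq:patch}, there is $Q\in\mathcal P_q$ with $G-C\eta\le Q(B^\top\x)\le G$ on $A$. Using monotonicity, \eqref{eq:dev}, \eqref{eq:mostly} and \eqref{eq:score},
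\begin{align*}
-\Pn[\I_A\psi(y-G)]&\ge-P[\I_A\psi\{y-Q(B^\top\x)\}]-C\eta\,PA\\
&\ge-P[\I_A\psi(\epsilon-\Delta+C\eta)]-C\eta\,PA\\
&\ge\Big\{\frac{\kappa^3}{2}\Big(\frac\omega5\wedge1\Big)-\frac{5\lambda\omega}{\kappa}-C\eta\Big\}PA.
\end{align*}
Here $(\omega/5)\wedge1\ge\omega/(5\vee15L_0)$. The choice $\lambda=\kappa^4/\{20(5\vee15L_0)\}$ yields \eqref{eq:unbalanced}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:key} applies to $B=\hat\Gamma$ and gives the bound on $\hat m$.

Now let $\alpha>1$ and $\x\in\hat{\mathcal X}$. We may replace $\x$ by $\Pi_{\hat V}\x$. Let $I$ be the cell containing $\hat\Gamma^\top\x$, and consider the ball of radius $h$ about $\x$ in $\hat V$. On this ball, $\hat Q_{\hat\Gamma,I}(\hat\Gamma^\top\cdot)$ is within $C\eta$ of $\hat m$ by \eqref{eq:patch}. Also, $\hat m$ is within $C\eta$ of $m$ by Lemma~\ref{lem:key}, and $m$ is within $Ch^\alpha$ of its Taylor polynomial at $\x$. The two polynomials thus differ by at most $C\eta$ on the ball, so their gradients at $\x$ differ by at most $C\eta/h$. These gradients lie in $\hat V$ and equal $\hat\bb(\x)$ and $\nabla m(\x)$.
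\end{proof}

\subsection*{Lower bound for the gradient}

We use three standard tools.

\emph{Second moments.} Let $M$ laws have densities $\mathcal L_j$ with respect to a law $\Pr_0$, and suppose $\E_0\mathcal L_j^2\le U$. By the Cauchy--Schwarz inequality, any rule $\hat\jmath$ has average success probability at most
\begin{equation}\label{eq:cs}
M^{-1}\sum_j\{U\Pr\nolimits_0(\hat\jmath=j)\}^{1/2}\le(U/M)^{1/2}.
\end{equation}
For standard normal errors, let $\mathcal L_m$ be the likelihood ratio of the clean sample under $m$ against $m_0$. If $m$ and $m'$ are uniformly within $1$ of $m_0$, then
\begin{equation}\label{eq:lr}
\E_0\mathcal L_m\mathcal L_{m'}=\big(\E e^{(m-m_0)(m'-m_0)}\big)^n\le\exp\{2n\E|(m-m_0)(m'-m_0)|\}.
\end{equation}

\emph{Coupling.} This is the replacement version of an argument of \citet{cgr}. Suppose $\tau>0$ and $\E|m-m'|\le\tau/4$. The two laws of $(\X,Y)$ are then within $\tau/4$ in total variation. By maximal coupling and Markov's inequality, the two clean samples can be coupled so that they differ in at most $\tau n$ places with probability at least $3/4$. On this event the adversary converts the first sample into the second. Every test then errs with probability at least $3/8$ under one of the models.

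\emph{Packing.} If $p'\ge4s'$, there are $M$ subsets of $\{1,\dots,p'\}$ of size $s'$ whose pairwise symmetric differences have size at least $s'/2$, with $\log M\ge0.233\,s'\log(p'/s')$ \citep[Lemma~4.10]{massart}. Consequently, for $2\le s'\le p'$ there are $M\ge4$ unit $s'$-sparse vectors with pairwise $\dist$ at least $1/2$ and $\log M\ge cs'\log(ep'/s')$. For $p'\ge4s'$, use the normalized indicators of the subsets. Otherwise, use a maximal packing of the sphere in $\R^{s'}$, whose size is exponential in $s'$ by the usual bound on the area of a cap. If either family has fewer than four members, use four equally spaced lines in a coordinate plane.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth $\phi:\R^k\to\R$ supported in $\Ball(1)$ with $\nabla\phi(0)=e_1$. For $h\le1$ and a small constant $a$, the link $g(t)=ah^\alpha\phi(t/h)$ satisfies Assumption~\ref{a:link} and $|g|\le1/2$.

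Put $s'=s-k+1\ge2$ and $p'=p-k+1$. Let $b$ be an $s'$-sparse unit vector on the first $p'$ coordinates. Let the columns of $\Gamma$ be $b$ and the last $k-1$ coordinate vectors, and call the resulting median function $m_b$. Then $\nabla m_b(\bm0)=ah^{\alpha-1}b$. It suffices to treat the two terms of $h_*$ separately.

If $\tau>0$, take $h=\tau^{1/(\alpha+k)}$. Then $\E|m_{e_1}-m_{e_2}|\le Cah^{\alpha+k}\le\tau/4$, and coupling gives the lower bound $c\tau^{(\alpha-1)/(\alpha+k)}$.

Now take $h=(D/n)^{1/(2\alpha+k)}$, and recall that $d=s\log(ep/s)$. Choose a packing as above, so that $M\ge4$ and $\log M\ge cd$. Around each of its members, choose a cluster of $M'$ unit vectors on the same $s'$ coordinates, within $1/8$ of that member and $\sqrt h$-separated. A volume argument in the tangent space allows $M'\ge1\vee(16\sqrt h)^{-(s'-1)}$. Averaging over directions in this way follows the idea of \citet{ls}.

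If $n\le p$, then $D=d$. Otherwise,
\[
D/s=1+\log(n/D)+\log(D/s)\le1+\log(n/D)+D/(2s).
\]
In both cases $D\le C\{d+s\log(1/h)\}$. As $s'-1\ge s/(k+1)$ and $s\le d$, we obtain
\begin{equation}\label{eq:D}
D\le C(d+\log M'),\qquad D\sqrt h\le Cd.
\end{equation}

Take $m_0=0$, and let $\mathcal L_j$ be the average of $\mathcal L_{m_b}$ over cluster $j$. Assumption~\ref{a:design} gives $n\E m_b^2\le Ca^2D$. For distinct $b,b'$ in one cluster, $m_bm_{b'}$ depends on a sparse projection of dimension $k+1$, and there its support has volume at most $Ch^{k+1}/\sqrt h$. Hence $n\E|m_bm_{b'}|\le Ca^2D\sqrt h$. By \eqref{eq:lr} and \eqref{eq:D}, for small $a$,
\[
\E_0\mathcal L_j^2\le e^{Ca^2D\sqrt h}+e^{Ca^2D}/M'\le2M^{1/4}.
\]
By \eqref{eq:cs}, the cluster is identified with average probability at most $(2M^{-3/4})^{1/2}<7/8$. Different clusters are at least $1/4$ apart, so an estimate of the gradient with error below $ah^{\alpha-1}/8$ would identify the cluster.
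\end{proof}

\subsection*{Direction and support}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Put $\ell=R(\mu/L)^{1/(\alpha-1)}\le R$ and $\alpha'=1\wedge(\alpha-1)$. The hypothesis gives $h_*\le CK^{-1/(\alpha-1)}\ell$. We choose $c_1$ small and then $K$ large. The constants in Steps 1--4 depend on neither.

\emph{Step 1: the link near its steepest point.} Let $|t|\le R$. The Taylor polynomial of $g'$ at $t$, of degree $q-1$, approximates $g'(t+x)$ to within $L|x|^{\alpha-1}\le C\mu(|x|/\ell)^{\alpha-1}$. It is therefore bounded by $C\mu$ on an interval of length $\ell$ in $[-R,R]$ that contains $t$. So its $j$th coefficient is at most $C\mu\ell^{-j}$ in absolute value. For all real $x$, this gives
\begin{equation}\label{eq:gprime}
|g'(t+x)-g'(t)|\le C\mu\{(|x|/\ell)^{\alpha'}+(|x|/\ell)^{\alpha-1}\}.
\end{equation}
In particular, if $|t_*|\le R$ and $|g'(t_*)|=\mu$, then $|g'|\ge\mu/2$ within $c\ell$ of $t_*$.

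\emph{Step 2: the first stage.} Work on the event of Lemma~\ref{lem:vc}. Replacing $(\bbeta,g)$ by $(-\bbeta,g(-\cdot))$ if necessary, write $\bbeta=\hat\bbeta\cos\vartheta+v\sin\vartheta$, where $0\le\vartheta\le\pi/2$ and $v$ is a unit vector orthogonal to $\hat\bbeta$. The function $\hat m$ is constant on $\{t_*\bbeta+wv:|w|\le R\}$. By Lemma~\ref{lem:key}, $g$ varies by at most $C\eta$ on $[t_*-R\sin\vartheta,t_*+R\sin\vartheta]$. Hence
\[
(c\ell)\wedge(R\sin\vartheta)\le C\eta/\mu\le C\ell/K,
\]
so that $\|\hat\bbeta-\bbeta\|\le C\ell/K$.

Apply \eqref{eq:main} at $\x=t\hat\bbeta$, and then \eqref{eq:gprime}. For large $K$, this shows that $|\hat g'|$ and $|g'|$ differ by at most $\mu/10$ on $[-R,R]$. Thus $|g'(\hat t)|\ge0.7\mu$, and for small $c_1$,
\begin{equation}\label{eq:pilot}
0.4\mu\le\hat\mu\le1.1\mu,\qquad |J|\asymp c_1\ell,\qquad |g'|\ge\mu/2\text{ on }J.
\end{equation}
Since $d\le D$, we have $\delta/\ell\le Cc_1^{-1/2}(h_*/\ell)^{\alpha+1/2}$. For large $K$, each of $h_*$, $\delta$ and $\|\hat\bbeta-\bbeta\|$ is at most $|J|/2$. Some candidate $b_0$ then has $\|b_0-\bbeta\|\le\delta$, and every candidate $b$ has $\theta_b:=\|b-\bbeta\|\le2|J|$.

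In Steps 3 and 4, we fix nonrandom $(\hat\mu,J)$ satisfying \eqref{eq:pilot} and a nonrandom $b\in\mathcal G$ with $\theta=\theta_b\le2|J|$. Step 5 takes a union bound over these choices.

\emph{Step 3: one slice in the population.} Write $\bbeta=b+\theta v_*$ with $\|v_*\|=1$, taking $v_*=b$ if $\theta=0$. Put $T=b^\top\X$ and $W=v_*^\top\X$. Fix a slice with left endpoint $\bar t$ and length $\varsigma=|J|/H$. Let $\bar\E$ denote expectation given that $T$ lies in the slice. Write
\[
m(\X)=g(T+\theta W)=g(\bar t)+g'(\bar t)\theta W+\mathcal R.
\]
We have $|T-\bar t+\theta W|\le(\varsigma+\theta)(1+|W|)$ and $\varsigma+\theta\le Cc_1\ell$. By \eqref{eq:gprime} and (C2),
\begin{equation}\label{eq:rem}
\bar\E|\mathcal R|\le C\mu(\varsigma+c_1^{\alpha'}\theta),\qquad
\bar\E|m(\X)-g(\bar t)|\le C\mu(\varsigma+\theta).
\end{equation}
Let $\bar y$ be a median of $Y$ in the slice. By \eqref{eq:score} and \eqref{eq:rem}, $|\bar y-g(\bar t)|\le C\mu(\varsigma+\theta)$.

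Put $\Psi=\E\{\sign(Y-\bar y)\mid\X\}$. Then $\bar\E\Psi=0$, because $Y$ has a continuous law. By Assumption~\ref{a:err}, $\Psi=\pi(\X)\{m(\X)-\bar y\}$ with $0\le\pi\le2/\kappa$. For small $c_1$ we have $|m(\X)-\bar y|\le1$ on $\{|W|\le R\}$, so we may take $\pi\ge2\kappa$ there. Define $\Lambda(v)=\bar\E\{\Psi\chi(v^\top\X)\}$. For every $v$,
\begin{equation}\label{eq:Lup}
|\Lambda(v)|\le C\mu(\varsigma+\theta).
\end{equation}

Now choose $v\in\mathcal V$ with $\|v-v_*\|\le c_1$, supported on a set of at most $2s$ coordinates that contains the supports of $b$ and $\bbeta$. This choice does not depend on the slice. We claim that
\begin{equation}\label{eq:Llow}
\sign\{g'(\bar t)\}\Lambda(v)\ge c\mu\theta-C\mu\varsigma.
\end{equation}
By \eqref{eq:Lup}, we may assume $\theta\ge\varsigma$. Then $\bar w=\{\bar y-g(\bar t)\}/\{g'(\bar t)\theta\}$ satisfies $|\bar w|\le C$, and $m(\X)-\bar y=g'(\bar t)\theta(W-\bar w)+\mathcal R$. Since $\bar\E\Psi=0$, we may subtract $\chi(\bar w)$ from $\chi(v^\top\X)$ in the definition of $\Lambda(v)$. The left side of \eqref{eq:Llow} is therefore at least
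\[
|g'(\bar t)|\,\theta\Big(\bar\E[\pi(W-\bar w)\{\chi(W)-\chi(\bar w)\}]
-C\,\bar\E|(W-\bar w)(v-v_*)^\top\X|\Big)-C\,\bar\E|\mathcal R|,
\]
where $\pi=\pi(\X)$. The second expectation is at most $Cc_1$ by (C2).

For the first expectation, note that $|b^\top v_*|=\theta/2\le1/2$. Assumption~\ref{a:design} then shows that, within the slice, $W$ has density at least $\kappa^2$ on $[-R,R]$. As $\chi$ is nondecreasing and $1$-Lipschitz, the first expectation is at least
\[
2\kappa^3\int_{-R}^R\{\chi(w)-\chi(\bar w)\}^2dw\ge c.
\]
Together with \eqref{eq:rem}, this proves \eqref{eq:Llow} for small $c_1$.

\emph{Step 4: one slice in the clean sample.} Let $\bar F$ be the distribution function of $Y$ in the slice. For any $v$, put $\varphi(z)=\bar\E\{\chi(v^\top\X)\mid\bar F(Y)=z\}$. Then $\Lambda(v)=\int_0^1\varphi(z)\sign(z-\frac12)\,dz$. For $y$ near $\bar y$,
\[
\varphi\{\bar F(y)\}=\frac{\bar\E\{\chi(v^\top\X)f(y-m(\X)\mid\X)\}}{\bar\E f(y-m(\X)\mid\X)}.
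\]
By (C1), the numerator and denominator are Lipschitz in $y$. The denominator equals $\bar F'(y)$. It is at least $\kappa-\bar\E|y-m(\X)|/\kappa$, which is at least $\kappa/2$ when $|y-\bar y|\le c$ and $c_1$ is small. Since also $|\varphi|\le1$, we get $|\varphi(z)-\varphi(\frac12)|\le C|z-\frac12|$ on $(0,1)$.

Given that $N'\ge1$ clean observations fall in the slice, their expected contribution to $S(b,v)$ is $N'\int_0^1\varphi(z)\varpi(z)\,dz$, where
\[
\varpi(z)=\E\sign\{2\,\mathrm{Bin}(N'-1,z)-(N'-1)\}.
\]
The function $\varpi(z)-\sign(z-\frac12)$ is odd about $\frac12$, so it integrates to zero. By Hoeffding's inequality, its absolute value is at most $2e^{-2(N'-1)(z-1/2)^2}$. The expected contribution thus differs from $N'\Lambda(v)$ by at most
\[
CN'\int_{-1/2}^{1/2}|x|e^{-2(N'-1)x^2}dx\le C.
\]

\emph{Step 5: concentration.} Now fix $c_1$, and let constants depend on it. Let $S^0$ be the statistic computed from the clean sample. Let $N$ be the number of clean observations with $b^\top\X\in J$. On the event of Lemma~\ref{lem:vc}, $N\asymp n\ell$ for all $b$ and $J$ under consideration.

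Put $\Xi=[n\ell\{d+\log(e+1/\mu)+u\}]^{1/2}$. Each of $H$, $n\ell\mu\varsigma$ and $n\ell\mu\delta$ is at most $C\Xi$. The sign of $g'$ is the same on all slices. When $N\asymp n\ell$, Steps 3 and 4 therefore give
\begin{equation}\label{eq:mean}
cn\ell\mu\theta_b-C\Xi\le\max_{v\in\mathcal V}|\E\{S^0(b,v)\mid N\}|\le Cn\ell\mu\theta_b+C\Xi.
\end{equation}

Deleting an observation changes $2r_i-N'-1$ by $\pm1$ for each other member of its slice. At most two of the other $\sigma_i$ change, each by $1$. So a deletion or insertion changes $S$ by at most $3$, and a replacement changes it by at most $6$. This gives $|S-S^0|\le6\tau n$. By McDiarmid's inequality, it also gives
\[
\Pr\{|S^0-\E(S^0\mid N)|>x\mid N\}\le2e^{-x^2/(18N)}.
\]
Apply this with $x=x_b:=C_3\{(n\ell d\,\theta_b/\delta)^{1/2}+\Xi\}$ on the event $N\le Cn\ell$.

There are two orientations of $\bbeta$, at most $C/\ell$ possible pairs $(\hat\mu,J)$, and at most $e^{Cd}$ vectors in $\mathcal V$. For each integer $j\ge1$, at most $\binom ps(2j+1)^s\le e^{3jd}$ vectors $b\in\mathcal G$ have $(j-1)\delta\le\theta_b<j\delta$. For large $C_3$, the total failure probability is at most
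\[
\frac{Ce^{Cd}}{\ell}\sum_{j\ge1}\exp\big[3jd-cC_3^2\{jd+\log(e+1/\mu)+u\}\big]\le e^{-u}.
\]

Since $d/\delta\le C\mu\Xi$, we have $x_b\le C\{(n\ell\mu\theta_b\Xi)^{1/2}+\Xi\}$. Put $Z=n\ell\mu\|\tilde\bbeta-\bbeta\|$. The inequality $\max_v|S(\tilde\bbeta,v)|\le\max_v|S(b_0,v)|$ and \eqref{eq:mean} now yield
\[
cZ\le C(Z\Xi)^{1/2}+C\Xi+12\tau n.
\]
Hence $Z\le C(\Xi+\tau n)$. As $\ell\asymp\mu^{1/(\alpha-1)}$, this is the stated bound. Finally, each $j\in\widehat{\mathcal A}\triangle\mathcal A$ has $|\tilde\beta_j-\beta_j|\ge\xi$, which proves the claim about the support.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dir}]
For (a), use the construction in the proof of Theorem~\ref{thm:lower} with the larger of the two bandwidths. Its link has $g'(0)\ge c\rho_n$. Directions belonging to different hypotheses or clusters are at least $1/4$ apart in $\dist$. An estimate with error below $1/8$ would therefore solve the same testing problem.

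For (b), take $g(t)=a\ell^\alpha\phi(t/\ell)$, where $\ell$ is now defined by $a\ell^{\alpha-1}=\mu$. For $\mu\le c$ we have $\ell\le R\wedge1$. Take $M\ge2$ unit $(s-1)$-sparse vectors $v$ on the first $p-1$ coordinates, at pairwise Euclidean distance at least $1/2$ and with $\log M\ge cd$. If $s=2$ and $p\le4$, use $\pm e_1$. Put $b_v=(1-\theta^2)^{1/2}e_p+\theta v$. We use values $\theta\le c\theta_n$, which are small because $\theta_n\le2h_*$ when $\mu\ge\rho_n$. Then $\dist(b_v,b_{v'})\ge\theta/2$ for $v\ne v'$.

Let $m_v(\x)=g(b_v^\top\x)$ and $m_0(\x)=g(x_p)$. We have
\[
|m_v(\x)-m_0(\x)|\le C\mu\,|(b_v-e_p)^\top\x|\,\{\I(|b_v^\top\x|\le\ell)+\I(|x_p|\le\ell)\}.
\]
By (C2) and Assumption~\ref{a:design}, $\E|m_v-m_0|^j\le C(\mu\theta)^j\ell$ for $j=1,2$.

For $\theta=c\mu^{-1}\{d/(n\ell)\}^{1/2}$, \eqref{eq:lr} gives $\E_0\mathcal L_{m_v}^2\le M^{1/4}$. By \eqref{eq:cs}, $v$ is identified with average probability at most $M^{-3/8}<7/8$. For $\theta=c\tau/(\mu\ell)$, the coupling argument applies to any two of the $m_v$. The larger of these two values of $\theta$ is of order $\theta_n$, which proves (b).

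If $p\ge4s$, take the $v$ to be normalized indicators of sets whose symmetric differences have size at least $(s-1)/2$. Every nonzero entry of $b_v$ is then at least $\theta/\sqrt s$. A selected set with fewer than $(s-1)/4$ errors identifies $v$, and (c) follows.
\end{proof}

\end{document}
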